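# Optimal Regret for Gaussian Process Optimization on Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Matérn or squared exponential Gaussian process on an unknown $m$-dimensional manifold is to be maximized using $L$ noisy queries on a cloud of $N$ manifold samples. Kim, Sanz-Alonso and Yang bound the regret of the best query by a term that decays no faster than $L^{-1/2}$, plus a misspecification term that does not decay in $L$. We determine the optimal dependence on both $L$ and $N$. The optimal order is $L^{-1-2/m}\log L$ for the squared exponential prior and $L^{-1+1/\nu-2/m}$ for Matérn smoothness $\nu>2$. For $0<\nu\le2$ it is $L^{-1/2-\nu/m}$, up to logarithmic factors. These rates hold up to an explicit budget $L_N\ll N$, beyond which the regret is exactly zero with high probability. Our algorithm sees only the cloud, while our lower bounds allow the manifold to be known.

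## 1 Introduction

Many search spaces in science and engineering are curved and are recorded only through samples, such as a scanned surface or a library of shapes. When each evaluation of the objective requires an experiment, only a small part of the samples can be tried. We study the problem

$$\text{maximize } f(x),\qquad x\in X=\{x_1,\dots,x_N\},\tag{1.1}$$

where $X$ is drawn from an unknown compact manifold $\mathcal M\subset\mathbb R^d$ of dimension $m$, and $f$ is a Gaussian process (GP) on $\mathcal M$ observed with noise.

This problem was posed by Kim, Sanz-Alonso and Yang [13]. Their GGP-UCB algorithm runs an upper confidence bound rule on a GP built from a graph Laplacian. For the regret $r_{N,L}$ of the best of $L$ queries, their main theorem gives

$$r_{N,L}=\widetilde O\big(\sqrt{k_N}\,(L^{-1/2}+e_N)\big).\tag{1.2}$$

Here $k_N$ is the rank of the graph prior, and $e_N\gtrsim N^{-1/(4m)}$ is their bound on its distance to the manifold prior. For Matérn priors $k_N$ is a power of $N$, and the resulting bound can vanish only if $\nu>(3m-1)/2$. We show that the term $e_N$ and the restriction on $\nu$ can be removed, and we replace $L^{-1/2}$ by the optimal rate.

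### 1.1 Overview of our Approach

Noisy evaluations locate the maximizer to within a radius $R_L$ that depends on the smoothness of $f$. A further $L$ queries cover a ball of this radius at resolution $R_LL^{-1/m}$. They exhaust the cloud points in the ball once $L\gtrsim NR_L^m$. Our algorithm therefore first localizes and then sweeps.

The first difficulty is to attain the optimal $R_L$ without knowing $\mathcal M$. We use the fact that projection onto any nearly tangent plane is an exact smooth chart, so an error in the plane creates no error floor. For the squared exponential prior, a graph GP supplies a final correction that yields the sharp logarithm.

The second difficulty is to show that no strategy places its queries better. For smooth priors we bound the posterior density of $\nabla f$. For rough priors we show that a prescribed point is about as likely to be nearly optimal as its neighbors, although $\mathcal M$ need not have any symmetries.

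### 1.2 Contributions and Related Work

Theorems 2.2 and 2.3 give matching upper and lower bounds in $L$ and $N$. They match up to constants in every case where (1.2) can vanish. They also identify the number of queries needed to hit the exact solution of (1.1). Corollary 3.1 attains the rates, up to logarithms, for all $L$ at once and without knowledge of $m$ or the prior. The upper bounds are for a new algorithm; we do not claim that GGP-UCB attains them.

We know of no earlier improvement of (1.2) for unknown manifolds. On a known cube, Iwazaki [12] and Zheng [17] prove $\widetilde O(\sqrt L)$ cumulative regret for smooth priors, which gives $\widetilde O(L^{-1/2})$ for the best query. Our rates are polynomially faster for every $\nu>0$. Cumulative regret on known manifolds is studied in [7].

Several ingredients have precedents.

- Astete-Morales, Cauwet and Teytaud [1] observed that extra queries near the current iterate improve the best query by a factor $L^{-2/m}$. Under convergence assumptions, they obtain the exponent $-1/2-2/m$ for an evolution strategy on a Euclidean quadratic. Our sweep uses their idea.
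- The localization rate for $\nu>2$ goes back to Polyak and Tsybakov [15]. Our polynomial step follows the two-stage method of [5], and our coarse search is a hierarchical search in the spirit of [4].
- Near-optimal sets are counted in [10] for Brownian motion and in [17] for smooth GPs.
- Averaging over translations is Molchan's method for persistence probabilities [14]; see [3] for fractional fields on manifolds. Removing a drift by a Cameron–Martin shift appears in [2].
- Positive stencils are studied in [16], and generic quadratic growth via Alexandrov's theorem in [8].

### 1.3 Outline

- Section 2 presents the algorithm and the regret bounds.
- Section 3 removes the need to know any parameter.
- Section 4 discusses limitations.
- The appendices contain the proofs.

### 1.4 Notation

We write $a\wedge b=\min\{a,b\}$ and $B(x,r)=\{y\in\mathcal M:|y-x|\le r\}$, where $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line. They may depend on the embedded manifold, the sampling density, the prior, the noise level and the confidence level $\delta$, but not on $N$ or $L$. The symbols $\lesssim$ and $\asymp$ hide such constants, and $\widetilde O$ also hides logarithms.

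## 2 The Localize-and-Sweep Algorithm

### 2.1 Problem Formulation

Let $(\lambda_i,\psi_i)$ be the orthonormal eigenpairs of $-\Delta$, where $\Delta$ is the Laplace–Beltrami operator. Let $\xi_i$ be independent standard normal variables. The objective is the continuous version of

$$f=\sum_i(\kappa^2+\lambda_i)^{-s/2}\xi_i\psi_i\quad\text{(Matérn)}\qquad\text{or}\qquad f=\sum_ie^{-\lambda_i\tau/2}\xi_i\psi_i\quad\text{(SE)},$$

with $\kappa,\tau>0$ and $\nu=s-m/2>0$. These are the priors of [13], up to a constant factor that can be absorbed in the noise level. We call the Matérn prior with $\nu\le2$ *rough*, and all the others *smooth*.

**Assumption 2.1.** $\mathcal M$ is a smooth, compact, connected submanifold of $\mathbb R^d$ without boundary, of dimension $m\ge1$. The $x_i$ are i.i.d., independent of $f$, with a density bounded above and away from zero.

This is weaker than the assumption of [13], which requires uniform sampling and $m\ge2$.

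A *strategy* chooses queries $z_1,\dots,z_L\in X$ sequentially, possibly at random. It observes $y_i=f(z_i)+\eta_i$, with independent $\eta_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The simple and continuum regrets of [13] are

$$r_{N,L}=\max_Xf-\max_{i\le L}f(z_i),\qquad r^{\rm cont}_{N,L}=\max_{\mathcal M}f-\max_{i\le L}f(z_i).$$

Set $\alpha=\nu$ for rough priors and $\alpha=2$ for smooth priors. Our results involve three quantities.

| Prior | Radius $R_L$ | Rate $\epsilon_L$ | Critical budget $L_N$ |
|---|---|---|---|
| Matérn, $\nu\le2$ | $L^{-\frac1{2\nu}}$ | $L^{-\frac12-\frac\nu m}$ | $N^{\frac{2\nu}{2\nu+m}}$ |
| Matérn, $\nu>2$ | $L^{-\frac{\nu-1}{2\nu}}$ | $L^{-1+\frac1\nu-\frac2m}$ | $N^{\frac{2\nu}{2\nu+m(\nu-1)}}$ |
| SE | $\sqrt{\log L/L}$ | $L^{-1-\frac2m}\log L$ | $N^{\frac2{m+2}}(\log N)^{\frac m{m+2}}$ |

They satisfy

$$\epsilon_L=(R_LL^{-1/m})^\alpha,\qquad L_N\asymp NR_{L_N}^m,\qquad \epsilon_{L_N}\asymp N^{-\alpha/m}.\tag{2.1}$$

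### 2.2 Main Algorithm

Each of the four steps uses at most $n$ queries. The surrogates are defined in Subsection 2.3 and the parameters in Subsection 2.4.

**Algorithm 1.**

1. **Search.** For $0\le j\le J$, fix a maximal $2^{-j}$-separated set $X_j\subset X$, and put $S_0=X_0$. For $j=1,\dots,J$, let $\mathcal C_j=\{x\in X_j:\operatorname{dist}(x,S_{j-1})\le6\cdot2^{-j}\}$. Query each point of $\mathcal C_j$ exactly $\lfloor n/(J|\mathcal C_j|)\rfloor$ times. Let $S_j$ consist of the $K\wedge|\mathcal C_j|$ points with the largest averages. Let $\hat z_1$ be the point of $S_J$ with the largest average.
2. **Fit** (smooth priors only). Build the chart $\pi$ at $(\hat z_1,h)$ and the polynomial $P_2$. Let $\hat z_2$ maximize $P_2\circ\pi$ over $X\cap B(\hat z_1,h)$.
3. **Correct** (SE prior only). Build $P_3$. Let $\hat z_3$ maximize $P_3\circ\pi$ over the same set.
4. **Sweep.** Let $\hat z$ be the last of $\hat z_1,\hat z_2,\hat z_3$ that was computed. Put $S=S_J$ for rough priors and $S=\{\hat z\}$ for smooth priors. For $1\le i\le\log_2n$, let $Y_i=\{x\in X:\operatorname{dist}(x,S)\le2^iR\}$. Query $\lfloor2^{-i}n\rfloor\wedge|Y_i|$ points of $Y_i$, each farthest from those already chosen in round $i$.

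If an instruction cannot be carried out, the run stops. Unused queries are spent arbitrarily.

### 2.3 Choice of Surrogates

**Charts.** Given $x\in X$ and a radius $h$, choose $m$ points of $X\cap B(x,h)$ in turn, each farthest from the affine span of $x$ and its predecessors. Apply Gram–Schmidt to their differences from $x$, obtaining $e_1,\dots,e_m$. The *chart at $(x,h)$* is $\pi(y)=(e_k\cdot(y-x))_{k\le m}$.

**Local polynomial.** Fix points $v_1,\dots,v_{n_q}$ in $\{v\in\mathbb R^m:|v|\le1/3\}$ at which interpolation by polynomials of degree at most $q$ is uniquely solvable. For each $i$, choose a node in $X\cap B(\hat z_1,h)$ whose image under $\pi$ is nearest to $hv_i$. For a function $\phi$, let $I\phi$ be the polynomial of degree at most $q$ such that $I\phi\circ\pi=\phi$ at the nodes. Query each node $\lfloor n/n_q\rfloor$ times, and let $P_2$ interpolate the averages.

**Graph GP correction.** Put $\bar h=n^{-1/2-1/(3m)}$, and let $\pi_x$ be the chart at $(x,\bar h)$. By linear programming, find a matrix $Q$ indexed by $X$ with zero row sums and nonnegative off-diagonal entries, such that $Q_{xy}=0$ for $|x-y|>\bar h$ and

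$$\sum_yQ_{xy}\pi_x(y)=0,\qquad\sum_yQ_{xy}\pi_x(y)\pi_x(y)^\top=2\,\mathrm{Id}.\tag{2.2}$$

Let $\mathsf K$ be the Gram matrix on $X$ of the reproducing kernel of $\mathcal H=H^{2d+4}(\mathbb R^d)$, which is a Euclidean Matérn kernel. Our graph GP has covariance $\Sigma=e^{t_0Q}\,\mathsf K\,e^{t_0Q^\top}$.

Write $\hat v=\pi(\hat z_2)$. For $k\le m$, define $D_k\in\mathbb R^X$ by $D_k^\top\phi=\partial_k(I\phi)(\hat v)$, and let $a_k\in\mathbb R^X$ minimize

$$\mathcal J_k(a)=n^{-1/2}\|a\|_1+\big((a-D_k)^\top\Sigma\,(a-D_k)\big)^{1/2}.\tag{2.3}$$

Draw $\lfloor n/m\rfloor$ independent queries $z$ from the distribution $|a_k|/\|a_k\|_1$, with responses $y$. Let $\hat g_k$ be the average of $\|a_k\|_1\operatorname{sign}(a_k(z))\,y$, with $\hat g_k=0$ if $a_k=0$. Finally, set

$$P_3(v)=P_2(v)+(\hat g-\nabla P_2(\hat v))\cdot v.$$

### 2.4 Choice of Parameters

For Matérn priors, put $\bar\nu=\nu$ and define $\gamma$ by $R_L=L^{-\gamma}$. For the SE prior, put $\bar\nu=2m+2$ and $\gamma=1/2$. Write $a\approx b$ if $a$ is the largest integer power of two not exceeding $b$. We take

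$$n=\lfloor L/4\rfloor\wedge n_N,\qquad n_N=\lfloor N^{2/(1+2m\gamma)}\rfloor,$$

$$K\approx(\log n)^{3+3m/\alpha},\quad 2^{-J}\approx(K/n)^{1/(2\alpha)},\quad h\approx n^{-1/(2\bar\nu)},\quad q=\lfloor\bar\nu\rfloor,\quad t_0\approx\tau/4.$$

The sweep radius is $R=2^{-J}$ for rough priors and $R\approx R_n$ for smooth priors. The cap $n_N$ exceeds $L_N$ by a power of $N$.

### 2.5 Main Results: Regret Bounds

Put $\Lambda\equiv1$ for smooth priors. For rough priors put $\Lambda(t)=(\log t)^{a_0}$, with $a_0=a_0(m,\nu)$ sufficiently large.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $\delta\in(0,1)$. There is a constant $C$ such that, for all large $N$ and each $L\ge3$, Algorithm 1 satisfies the following with probability at least $1-\delta$:*

$$r_{N,L}\le C\Lambda(L)\,\epsilon_L,\qquad r^{\rm cont}_{N,L}\le C\Lambda(L)\big(\epsilon_L+N^{-\alpha/m}\big),$$

$$r_{N,L}=0\quad\text{if }L\ge C\Lambda(N)L_N.$$

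**Theorem 2.3.** *Let Assumption 2.1 hold and let $\delta\in(0,1)$. There is a constant $c>0$ such that, for all large $N$ and $L$, every strategy satisfies the following with probability at least $1-\delta$, even if it knows $\mathcal M$ and the prior:*

$$r^{\rm cont}_{N,L}\ge c\Big(\frac{\epsilon_L}{\Lambda(L)}+\frac{N^{-\alpha/m}}{\Lambda(N)}\Big),\qquad r_{N,L}\ge\frac{c\,\epsilon_L}{\Lambda(L)}\quad\text{if }L\le\frac{cL_N}{\Lambda(N)}.$$

The proofs are in Appendices B and C.

*Remark 2.4.* On a surface ($m=2$) the results compare as follows. In the middle column we ignore logarithms and an arbitrarily small loss in the exponents.

| Prior | Bound (1.2) | Optimal $r_{N,L}$ | Zero regret from |
|---|---|---|---|
| SE | $L^{-1/2}+N^{-1/12}$ | $L^{-2}\log L$ | $L\asymp\sqrt{N\log N}$ |
| $\nu=4$ | $N^{1/108}L^{-1/2}+N^{-1/72}$ | $L^{-7/4}$ | $L\asymp N^{4/7}$ |
| $\nu=3/2$ | not covered | $L^{-5/4}$, up to logarithms | $N^{3/5}$, up to logarithms |

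*Remark 2.5.* The regrets of [13] score the best query, which noisy data need not identify. The proofs also cover a single returned point. For large $L\le n_N$, Proposition B.2 gives $\max_{\mathcal M}f-f(\hat z)\le C\Lambda(L)R_L^\alpha$ with probability $1-\delta$. By Proposition C.1 with $k=1$, this is optimal up to constants for smooth priors and up to logarithms for rough priors.

## 3 Tuning of the Parameters

Extra queries never increase either regret, so several tunings can be run without choosing among them.

**Algorithm 2.** In epoch $i=1,2,\dots$, set $n=2^i$. Run each of the three variants of Algorithm 1 for all $m,q,J\in\{1,\dots,i^2\}$ and all $K,h,t_0,R\in\{2^k:k\in\mathbb Z,\ |k|\le i^2\}$. Each run is allowed $4n$ queries.

The only input of Algorithm 2 is the cloud.

**Corollary 3.1.** *Let Assumption 2.1 hold, and fix $\delta\in(0,1)$ and any of the priors above. There are $C,a_1$ such that, for all large $N$, with probability at least $1-\delta$, Algorithm 2 satisfies the bounds of Theorem 2.2 simultaneously for all $L\ge3$, with $\Lambda(t)=(\log t)^{a_1}$.*

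## 4 Discussion

**Cost of the Unknown Geometry.** For smooth priors, knowing $\mathcal M$ improves the optimal regret by at most a constant factor. For rough priors the gain is at most a power of a logarithm. We have not determined the exact logarithmic factors for $\nu\le2$.

**Constants.** Our bounds hold in probability at a fixed noise level. In contrast to [13], the dependence on $\delta$ and $\sigma$ is not explicit. The exponents do not involve $d$, but the constants may.

**Computation.** We have counted evaluations of $f$ only. The algorithms have not been tested numerically, and Algorithm 2 is mainly of theoretical interest.

## Appendix A. Preliminaries

Write $G=\max_{\mathcal M}f-f$. Let $x^*$ and $z_N^*$ be measurable maximizers of $f$ over $\mathcal M$ and $X$, and let $\tilde x\in X$ be nearest to $x^*$. Fix a small $r_0$ depending on $\mathcal M$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and vanishes on $[2,\infty)$. Standard Gaussian results used below can be found in [6].

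By compactness, Euclidean and geodesic distances are comparable, and $\operatorname{vol}B(x,r)\asymp r^m$ for $r\le1$. An $r$-separated subset of $B(x,r')$ has at most $C(1+r'/r)^m$ points. Chernoff's inequality and a union bound over a net show that, with probability $1-O(1/N)$,

$$\rho_N:=\sup_{x\in\mathcal M}\operatorname{dist}(x,X)\le C\Big(\frac{\log N}N\Big)^{1/m},\qquad|X\cap B(x,r)|\le CNr^m\tag{A.1}$$

for all $x$ and all $r\ge(\log N/N)^{1/m}$. Since $X$ is independent of $f$,

$$\mathbb P(|\tilde x-x^*|>tN^{-1/m})\le e^{-ct^m},\qquad\mathbb P(|\tilde x-x^*|\le tN^{-1/m})\le Ct^m.\tag{A.2}$$

Let $\Pi_j$ project onto the eigenfunctions with $2^j\le\sqrt{1+\lambda_i}<2^{j+1}$, and write $\phi_j=\Pi_j\phi$. Elliptic regularity and the Gagliardo–Nirenberg inequality give

$$\|\phi_j\|_{C^k}\le C_k2^{j(k+m/2)}\|\phi_j\|_{L^2}.\tag{A.3}$$

Say that a centered continuous Gaussian field $g$ has *profile* $(\omega_j)$ if $\operatorname{Var}\langle g,\phi_j\rangle\le\omega_j^22^{-jm}\|\phi_j\|_{L^2}^2$ for all $\phi$ and $j$. Each of our priors has profile $C2^{-j\bar\nu}$.

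**Lemma A.1.** *Fix $k_0$, and let $g$ have profile $(\omega_j)$. For $k\le k_0$,*

$$\mathbb E\|g_j\|_{C^k(B(x,r))}\le C\omega_j2^{jk}\sqrt{\log(2+2^jr)}.$$

*For $t\ge1$, with probability at least $1-e^{-t}$, we have $\|g_j\|_{C^k}\le C\omega_j2^{jk}\sqrt{j+t}$ for all $j\ge0$ and $k\le k_0$.*

*Proof.* Work in a finite atlas. By (A.3) and duality, a derivative of $g_j$ of order at most $k$ has standard deviation at most $C\omega_j2^{jk}$. Its increments have standard deviation at most $C\omega_j2^{j(k+1)}|x-y|$. Dudley's entropy bound gives the first claim. The Borell–TIS inequality then gives the second for each $j$, with failure probability at most $e^{-t-j-1}$. Sum over $j$. ∎

In the Matérn case, for $h>0$ define

$$w_h=\sum_i(h^{-2}+\lambda_i)^{-s/2}\xi_i\psi_i,\qquad\|b\|_h=\|(h^{-2}-\Delta)^{s/2}b\|_{L^2}.$$

Thus $f=w_{1/\kappa}$, and $\|\cdot\|_h$ is the Cameron–Martin norm of $w_h$. The constants in the next two lemmas do not depend on $h$.

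**Lemma A.2.** *(a) Let $r\le h\wedge1$. If $b$ is supported in a ball of radius $Cr$ and $\|b\|_{C^k}\le C_kr^{-k}$ for all $k$, then $\|b\|_h\le Cr^{-\nu}$.*

*(b) Let $t\ge1$ and $\|b\|_h\le t^{-1/2}$. For every Borel set $E$,*

$$\mathbb P(w_h\in E)\le e^2\,\mathbb P(w_h+b\in E)+e^{-t}.$$

*The same holds with $w_h$ and $w_h+b$ exchanged.*

*Proof.* (a) For an integer $p\ge s/2$, we have $\|b\|_{L^2}\le Cr^{m/2}$ and $\|(h^{-2}-\Delta)^pb\|_{L^2}\le Cr^{m/2-2p}$. Apply Hölder's inequality to the eigenfunction coefficients.

(b) By the Cameron–Martin formula, the law of $w_h+b$ has density $\exp(Z-\|b\|_h^2/2)$ with respect to that of $w_h$, where $Z\sim\mathcal N(0,\|b\|_h^2)$. This density exceeds $e^{-2}$ unless $Z<-\sqrt2$, which has probability at most $e^{-t}$. For the last claim, apply the inequality to $E-b$ and $-b$. ∎

**Lemma A.3.** *Let $D\subset\mathcal M$ be compact, let $u$ be a deterministic continuous function, and put $F=u+w_h$. For $r\le h\wedge r_0$, let $\varepsilon=c\,r^\nu/\sqrt{\log(1/r)}$. Then $\{x\in D:F(x)\ge\max_DF-\varepsilon\}$ is covered by balls of radius $r$ whose expected number is at most $C$. The constants do not depend on $D$ or $u$.*

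*Proof.* Let $\{p_i\}$ be a maximal $r$-separated subset of $\mathcal M$, and put $b_i=2\varepsilon\chi(|\cdot-p_i|/r)$. For small $c$, Lemma A.2(a) gives $\|b_i\|_h\le(m\log(1/r))^{-1/2}$.

Let $E_i$ be the set of functions all of whose maximizers over $D$ lie in $B(p_i,2r)$. If the near-optimal set meets $B(p_i,r)$, then $F+b_i\in E_i$. By Lemma A.2(b), this has probability at most $e^2\mathbb P(F\in E_i)+r^m$. Now sum over $i$. There are at most $Cr^{-m}$ indices, and each function belongs to at most $C$ of the sets $E_i$. ∎

**Lemma A.4.** *Almost surely there is a finite $A$ with the following properties.*

*(a) $\|f_j\|_{C^k}\le A\sqrt{j+1}\,2^{j(k-\bar\nu)}$ for all $j$ and all $k\le q+2$.*

*(b) If $|x-y|\le t$, then $G(x)\le2G(y)+At^\alpha\log^{3/2}(2+1/t)$. For smooth priors the logarithm can be dropped.*

*(c) For smooth priors, $G(x)\ge|x-x^*|^2/A$.*

*(d) For every $\varepsilon>0$, the set $\{G\le\varepsilon\}$ is covered by at most $A\log^{2+m/\alpha}(2+1/\varepsilon)$ balls of radius $\varepsilon^{1/\alpha}$.*

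*(e) For the SE prior, $\|f\|_{C^{q+1}}\le A$, and $f=e^{t_0\Delta}(g|_{\mathcal M})$ for some $g$ with $\|g\|_{\mathcal H}\le A$.*

*Proof.* Part (a) is Lemma A.1.

For (b), write $x=\exp_yv$ with $|v|\le Ct$, and let $x'=\exp_y(-v)$. By (a),

$$|f(x)+f(x')-2f(y)|\le CA\sum_j\sqrt{j+1}\,2^{-j\bar\nu}(1\wedge4^jt^2).$$

Summing the series and using $G(x')\ge0$ proves (b).

For (c), approximate the ambient coordinates in $C^1(\mathcal M)$ by finite sums of eigenfunctions. This shows that some $\Phi=(\psi_1,\dots,\psi_k)$ satisfies $|\Phi(x)-\Phi(y)|\ge c|x-y|$. Write $f=g+\theta\cdot\Phi$, where $\theta$ has a density and is independent of $g$. Given $g$, the function $U(\theta)=\max_{\mathcal M}(g+\theta\cdot\Phi)$ is convex and Lipschitz, and $\Phi(x^*)$ is a subgradient. By Alexandrov's theorem, $U$ has a second-order expansion at almost every point. Hence almost surely there is a finite $A'>0$ with

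$$f(x)+v\cdot\Phi(x)\le U(\theta+v)\le f(x^*)+v\cdot\Phi(x^*)+A'|v|^2$$

for all $x$ and $v$. Take $v=(\Phi(x)-\Phi(x^*))/(2A')$.

For smooth priors, (d) follows from (c). For rough priors, apply Lemma A.3 with $r=2^{-i}$. By Markov's inequality and Borel–Cantelli, at most $i^2$ balls are needed for all large $i$. Given a small $\varepsilon$, choose such an $r\asymp(\varepsilon\sqrt{\log(1/\varepsilon)})^{1/\nu}$ whose tolerance in Lemma A.3 is at least $\varepsilon$. Cover each ball by $C\log^{m/(2\nu)}(1/\varepsilon)$ balls of radius $\varepsilon^{1/\nu}$. Compactness handles the remaining $\varepsilon$.

For (e), the series $\sum_ie^{-\lambda_i(\tau/2-t_0)}\xi_i\psi_i$ is almost surely smooth by Lemma A.1. It therefore has a smooth, compactly supported extension $g$ to $\mathbb R^d$. ∎

## Appendix B. Proof of Theorem 2.2

**Lemma B.1.** *Let $h$ be small, let $\rho_N\le h/10$, and let $\pi$ be the chart at $(x,h)$. Then $\operatorname{dist}(e_k,T_x\mathcal M)\le Ch$, and $\pi$ is injective on $B(x,r_0)$. Its inverse is defined and $2$-Lipschitz on $\{|v|\le r_0/2\}$, with derivatives of each order bounded uniformly in $x$ and $h$. Every $v$ with $|v|\le h/3$ is within $\rho_N$ of $\pi(X\cap B(x,h))$.*

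*Proof.* At step $k$ of the construction, take a unit tangent vector $\xi$ orthogonal to $e_1,\dots,e_{k-1}$. Some cloud point is within $\rho_N+Ch^2\le h/6$ of $x+h\xi/2$. So the $k$th Gram–Schmidt residual has length at least $h/3$. Each $y\in B(x,h)$ satisfies $\operatorname{dist}(y-x,T_x\mathcal M)\le Ch^2$, and the first claim follows by induction on $k$.

Near $x$, the manifold is a graph over $T_x\mathcal M$ with uniformly bounded derivatives. In these coordinates $\pi$ is within $C(h+r_0)$ of a linear isometry in $C^1$. The inverse function theorem gives injectivity and the bounds on $\pi^{-1}$. For the last claim, take the cloud point nearest to $\pi^{-1}(v)\in B(x,2h/3)$. ∎

Choose a deterministic $A$ so large that, for all large $N$, the following event $\Omega$ has probability at least $1-\delta/2$: the bounds (A.1) hold, Lemma A.4 holds with this $A$, and $|\tilde x-x^*|\le AN^{-1/m}$. If $n\le n_N$, then $N\ge n^{m\gamma+1/2}$. So on $\Omega$, uniformly in such $N$,

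$$\rho_N\le C(\log N/N)^{1/m}=o\big(n^{-\gamma-1/(3m)}\big).\tag{B.1}$$

**Proposition B.2.** *There is $n_0$ such that the following holds for $n_0\le n\le n_N$ and $1\le T\le\log^2n$. On $\Omega$, outside an event of probability at most $1/n+2/T$,*

$$G(\hat z)\le CT^2\Lambda(n)R_n^\alpha,\qquad\operatorname{dist}(\tilde x,S)\le CTR,\qquad\operatorname{dist}(z_N^*,S)\le CTR.$$

*Proof.* We work on $\Omega$, write $\ell=\log n$, and take $n$ large.

**The search.** Put $\varepsilon_j=\ell^22^{-j\alpha}$. Packing gives $|S_0|\le K$ and $|\mathcal C_j|\le CK$. Conditionally on the past, each average has Gaussian error with variance at most $CKJ/n$. There are at most $n$ averages. So outside an event of probability $1/n$, all errors are at most $C\sqrt{KJ\ell/n}\le\varepsilon_J$.

By Lemma A.4(d) and packing,

$$|X_j\cap\{G\le3\varepsilon_j\}|\le C\ell^{2+m/\alpha}\ell^{2m/\alpha}\le K.\tag{B.2}$$

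Let $y\in\mathcal M$ satisfy $G(y)\le\varepsilon_J/4$, and let $p_j\in X_j$ be nearest to $y$. Since $\gamma\ge1/(2\alpha)$, (B.1) gives $\rho_N\le2^{-J}$. Thus $|y-p_j|\le2^{1-j}$, and $G(p_j)\le\varepsilon_j$ by Lemma A.4(b).

We claim that $p_j\in S_j$ for all $j$. This is clear for $j=0$. If $p_{j-1}\in S_{j-1}$, then $p_j\in\mathcal C_j$. Every candidate whose average is at least that of $p_j$ has $G\le3\varepsilon_j$. By (B.2) there are at most $K$ of them, so $p_j\in S_j$.

By Lemma A.4(b), $G(z_N^*)\le G(\tilde x)\le C2^{-J\alpha}\ell^{3/2}\le\varepsilon_J/4$. Hence $\tilde x$ and $z_N^*$ are within $2^{1-J}$ of $S_J$, and $G(\hat z_1)\le3\varepsilon_J$. This proves the proposition for rough priors.

**The fit.** Now let the prior be smooth. Lemma A.4(b),(c) and $\bar\nu>2$ give

$$|\hat z_1-x^*|\le C\sqrt{\varepsilon_J}=o(h),\qquad|z_N^*-x^*|\le C\rho_N=o(h).\tag{B.3}$$

Put $F=f\circ\pi^{-1}$. By Lemma B.1, the projected nodes, divided by $h$, tend to the $v_i$. So the interpolant of data bounded by one has $k$th derivatives bounded by $Ch^{-k}$ on $\{|v|\le h\}$.

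To avoid losing a logarithm, we decouple the location of the fit from the high frequencies. Fix $\theta\in(2/\bar\nu,1)$, and let $x^\circ$ be a measurable maximizer of $\sum_{2^j\le h^{-\theta}}f_j$. This sum is uniformly within $C\sqrt\ell\,h^{\theta\bar\nu}=o(h^2)$ of $f$. Therefore $|x^\circ-x^*|=o(h)$ by Lemma A.4(c), and $\pi^{-1}(\{|v|\le h\})\subset B^\circ:=B(x^\circ,3h)$. Define

$$W_j=\begin{cases}h^{q+1}\|f_j\|_{C^{q+1}(B^\circ)},&2^jh\le1,\\ \sum_{k\le2}h^k\|f_j\|_{C^k(B^\circ)},&2^jh>1.\end{cases}$$

By Lemma A.4(a), the terms with $2^j\le h^{-\theta}$ sum to at most $C\sqrt\ell\,h^{\bar\nu+(1-\theta)(q+1-\bar\nu)}\le h^{\bar\nu}$. The other blocks are independent of $x^\circ$. For them, Lemma A.1 gives the unconditional bounds

$$\mathbb EW_j\le Ch^{\bar\nu}\begin{cases}(2^jh)^{q+1-\bar\nu},&2^jh\le1,\\(2^jh)^{2-\bar\nu}\sqrt{\log(2+2^jh)},&2^jh>1,\end{cases}$$

which sum to at most $Ch^{\bar\nu}$. The largest noise error at a node has mean at most $Cn^{-1/2}\le Ch^{\bar\nu}$.

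Let $P$ be the degree $q$ Taylor polynomial at $0$ of $\sum_{2^jh\le1}f_j\circ\pi^{-1}$. Then $h^k|\nabla^k(F-P)|\le C\sum_jW_j$ for $k\le2$ and $|v|\le h$. Also, $P_2-P$ interpolates $F-P$ plus noise. By Markov's inequality, outside an event of probability $1/T$,

$$|\nabla^k(F-P_2)|\le CTh^{\bar\nu-k}\qquad(k=1,2,\ |v|\le h).\tag{B.4}$$

We use the following observation twice. Suppose $z$ maximizes $P'\circ\pi$ over $X\cap B(\hat z_1,h)$, a set that contains $\tilde x$. Suppose $|\nabla(F-P')|\le\beta$ on the segment from $\pi(z)$ to $\pi(\tilde x)$. Then $G(z)\le G(\tilde x)+\beta|z-\tilde x|$. By Lemma A.4(b),(c), $|z-x^*|^2\le C\rho_N^2+C\beta(|z-x^*|+\rho_N)$, and so

$$|z-x^*|\le C(\beta+\rho_N).\tag{B.5}$$

Thus $|\hat z_2-x^*|\le CTh^{\bar\nu-1}$. For Matérn priors $h^{\bar\nu-1}\asymp R_n$, and the proposition follows from (B.1), (B.3) and Lemma A.4(b).

**The correction.** Let the prior be SE. By (B.1), $\rho_N=o(\bar h)$.

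First, (2.2) is feasible. On the nonzero points of $\frac{\bar h}{3\sqrt m}\{-1,0,1\}^m$, it is solved by equal positive weights. The monomials of degrees one and two are linearly independent on these points, so the system has full row rank. After rescaling by $\bar h$, a positive solution therefore persists under $o(1)$ perturbations of the points. Lemma B.1 supplies cloud points that realize such a perturbation.

Next, $Q$ approximates $\Delta$. In the chart $\pi_x$, the manifold is the graph of a map whose derivative at $0$ is $O(\bar h)$. So at $0$ the metric is $\mathrm{Id}+O(\bar h^2)$, and its first derivatives are $O(\bar h)$. Also $\sum_yQ_{xy}|\pi_x(y)|^3\le2m\bar h$. Taylor's formula and (2.2) give $\max_X|Q\phi-\Delta\phi|\le C\bar h\|\phi\|_{C^3}$.

For $g\in\mathcal H$, Sobolev embedding gives $\|e^{t\Delta}g\|_{C^3}\le C\|g\|_{H^{m+4}(\mathcal M)}\le C\|g\|_{\mathcal H}$. Since $e^{tQ}$ is a stochastic matrix, Duhamel's formula yields

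$$\max_X|e^{t_0Q}g-e^{t_0\Delta}g|\le\int_0^{t_0}\max_X|(Q-\Delta)e^{t\Delta}g|\,dt\le C\bar h\|g\|_{\mathcal H}.\tag{B.6}$$

We now bound the minimum of (2.3). Its second term equals $\sup_{\|g\|_{\mathcal H}\le1}|(a-D_k)^\top e^{t_0Q}g|$. We use Bernstein's inequality on closed manifolds [9, 11]: a linear combination $\phi$ of eigenfunctions with eigenvalues at most $\lambda$ satisfies $\|\nabla\phi\|_\infty\le C\sqrt\lambda\|\phi\|_\infty$.

Let $\mathcal V$ be the span of the eigenfunctions with $\lambda_i\le\ell/t_0$. Since $\rho_N\sqrt\ell\to0$, every $\phi\in\mathcal V$ has $\|\phi\|_\infty\le2\max_X|\phi|$. The vector $D_k$ annihilates constants, is supported in $B(\hat z_1,h)$, and has $\|D_k\|_1\le C/h$. Hence

$$|D_k^\top\phi|\le C\|\nabla\phi\|_\infty\le C\sqrt\ell\max_X|\phi|\qquad(\phi\in\mathcal V).$$

By Hahn–Banach, some $a^\circ\in\mathbb R^X$ with $\|a^\circ\|_1\le C\sqrt\ell$ agrees with $D_k$ on $\mathcal V$. If $\|g\|_{\mathcal H}\le1$, then $e^{t_0\Delta}g$ is within $Ce^{-\ell}=C/n$ of $\mathcal V$ in $H^{m+4}(\mathcal M)$, and hence uniformly. Using (B.6) and $\bar h/h\le Cn^{-1/2}$, we obtain

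$$\mathcal J_k(a_k)\le\mathcal J_k(a^\circ)\le C\sqrt{\ell/n}+Ch^{-1}(\bar h+1/n)\le CR_n.$$

In particular, $\|a_k\|_1\le C\sqrt\ell$. Lemma A.4(e) and (B.6) then give $|(a_k-D_k)^\top f|\le CR_n$. Taylor's formula and the interpolation bound give $|D_k^\top f-\partial_kF(\hat v)|\le Ch^q\le CR_n$. Given $f$ and the earlier data, $\hat g_k$ has mean $a_k^\top f$ and variance at most $C\|a_k\|_1^2/n\le CR_n^2$. So outside a further event of probability $1/T$,

$$|\nabla(F-P_3)(\hat v)|\le CTR_n.$$

The Hessians of $P_2$ and $P_3$ coincide. By (B.4), we may apply (B.5) to $\hat z_3$ with

$$\beta=CTR_n+CTh^{\bar\nu-2}\big(|\hat z_3-x^*|+\rho_N+Th^{\bar\nu-1}\big).$$

Since $\bar\nu\ge4$, we have $Th^{\bar\nu-2}\to0$ and $T^2h^{2\bar\nu-3}=o(R_n)$. Therefore $|\hat z_3-x^*|\le CTR_n$, and we conclude as for Matérn priors. ∎

*Proof of Theorem 2.2.* On the event of Proposition B.2, choose $i\ge1$ with $2^i\le CT$ such that $\tilde x,z_N^*\in Y_i$. Put $k=\lfloor2^{-i}n\rfloor$.

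If round $i$ leaves a point of $Y_i$ at distance $r>0$ from its queries, then these $k$ queries are $r$-separated. Packing gives $k\le C|S|(1+2^iR/r)^m$, so $r\le CT^2R(|S|/n)^{1/m}$. Thus some query is within

$$CT^2R(|S|/n)^{1/m}+AN^{-1/m}$$

of $x^*$. Moreover, $|Y_i|\le C|S|N(TR)^m$ by (A.1), and $z_N^*$ is queried if this is at most $k$.

The quantities $|S|$ and $R/R_n$ are bounded for smooth priors, and are at most powers of $\log n$ for rough priors. With $\Gamma=CT^{m+3}\Lambda(n)$, Lemma A.4(b) therefore gives

$$r^{\rm cont}_{N,L}\le\Gamma\,(\epsilon_n+N^{-\alpha/m}),\qquad r_{N,L}=0\ \text{ if }n\ge\Gamma NR_n^m.\tag{B.7}$$

If the last condition fails, then $N^{-\alpha/m}\le\Gamma^{\alpha/m}\epsilon_n$. So in all cases $r_{N,L}\le2\Gamma^{1+\alpha/m}\epsilon_n$. By (2.1), the condition holds whenever $n\ge C\Gamma L_N$.

Take $T=8/\delta$ and $n_0\ge4/\delta$, so that the total failure probability is at most $\delta$. If $n=\lfloor L/4\rfloor\ge n_0$, the theorem follows after enlarging $a_0$. If $n=n_N$, then $n\ge C\Gamma L_N$ for large $N$. So $r_{N,L}=0$ and $\epsilon_n\le CN^{-\alpha/m}$, and the theorem again follows. If $n<n_0$, then $L$ is bounded, and it suffices that $G\le C$ on $\Omega$. ∎

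## Appendix C. Proof of Theorem 2.3

**Proposition C.1.** *Let a strategy make $L$ queries anywhere on $\mathcal M$ and then name $k\le L$ points of $\mathcal M$. For large $L$, with probability at least $1-\delta$, every named point $z$ satisfies*

$$G(z)\ge c\,(R_Lk^{-1/m})^\alpha\cdot\begin{cases}1&\text{for smooth priors,}\\(\log L)^{-12}&\text{for rough priors.}\end{cases}$$

*Proof for smooth priors.* Condition on the cloud, the strategy's randomization and all observations. Adaptive selection does not change the likelihood, so the posterior is the Gaussian posterior for the realized design treated as fixed.

Let $z$ be a named point and $\xi\in T_z\mathcal M$ a unit vector. With the design fixed, the posterior variance of $\partial_\xi f(z)$ is $\min_a(V_a+\sigma^2|a|^2)$, where $V_a$ is the prior variance of $\partial_\xi f(z)-\sum_ia_if(z_i)$. For $b$ in the Cameron–Martin space $H$ of $f$,

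$$|\partial_\xi b(z)|\le\sqrt{V_a}\,\|b\|_H+|a|\sqrt L\,\|b\|_\infty.$$

By Cauchy–Schwarz,

$$\operatorname{Var}(\partial_\xi f(z)\mid\text{data})\ge\frac{(\partial_\xi b(z))^2}{\|b\|_H^2+L\sigma^{-2}\|b\|_\infty^2}.\tag{C.1}$$

In normal coordinates $v$ at $z$, put $b^\circ=(\xi\cdot v)\chi(|v|/h)$. For Matérn priors take $b=b^\circ$ and $h=L^{-1/(2\nu)}$. By Lemma A.2(a), the denominator in (C.1) is at most $C(h^{2-2\nu}+Lh^2)\le CR_L^{-2}$.

For the SE prior take $b=\sum_{2^j\le A_1/h}\Pi_jb^\circ$. With $p=m+1$, we have $\|(1-\Delta)^pb^\circ\|_{L^2}\le Ch^{1+m/2-2p}$. Then (A.3) gives

$$\|\Pi_jb^\circ\|_{C^i}\le Ch^{1-i}(2^jh)^{i+m/2-2p}\qquad(i=0,1).$$

So for a large constant $A_1$, we have $\partial_\xi b(z)\ge1/2$ and $\|b\|_\infty\le Ch$. Choose $h^2=8\tau A_1^2/\log L$. Then $\|b\|_H^2\le Ce^{4\tau A_1^2/h^2}=C\sqrt L$, and the denominator is again at most $CR_L^{-2}$.

In both cases the posterior covariance of $\nabla f(z)$ is at least $cR_L^2\,\mathrm{Id}$. Hence $\mathbb P(|\nabla f(z)|\le t\mid\text{data})\le C(t/R_L)^m$. By a union bound, with probability $1-\delta/2$ all named points have $|\nabla f(z)|\ge cR_Lk^{-1/m}$.

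Taylor's formula along the geodesic in the direction of the gradient gives $G(z)\ge|\nabla f(z)|^2/(2\|\nabla^2f\|_\infty)$. Finally, $\|\nabla^2f\|_\infty\le C$ with probability $1-\delta/2$, by Lemma A.4(a). ∎

For rough priors we need the following estimate.

**Lemma C.2.** *Let $0<\nu\le2$. Let $\ell=\log(1/r)$ be large, and suppose $r\le h\le\ell^{-4}$. Let $u$ be a deterministic continuous function with*

$$\|u_j\|_{C^k}\le C\sqrt{j+\ell}\;2^{j(k-\nu)}\big(1\wedge(2^jh)^{-1}\big)\qquad(j\ge0,\ k\le3).\tag{C.2}$$

*Put $F=u+w_h$. For every $z\in\mathcal M$,*

$$P_z:=\mathbb P\big(F(z)\ge\max_{\mathcal M}F-r^\nu\big)\le C\ell^{m(4+1/\nu)}(r/h)^m.$$

*Proof.* Write $w=w_h$ and $\theta=h\ell^{-4}$. Use normal coordinates $v$ at $z$, and let $D=\{|v|\le h/2\}$. We will show that every $z'$ with $|v(z')|\le\theta$ satisfies

$$P_z\le C\,\mathbb P\big(F(z')\ge\max_DF-2r^\nu\big)+Cr^m.\tag{C.3}$$

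**Step 1: a translation nearly preserves the covariance.** Let $V$ be the vector field $\chi(|v|/r_0)\xi$, where $\xi$ is a constant unit vector in the direction of $v(z')$. Let $\Psi_t$ be its flow, and put $\Psi=\Psi_{|v(z')|}$. On $\{|v|\le h\}$, the map $\Psi$ is translation by $v(z')$. So $\Psi(z)=z'$, and the image of this set contains $D$.

Let $\mathcal A=h^{-2}-\Delta$, and let $p\ge0$ be an integer. The commutator $[\Delta^i,V]$ has order at most $2i$. The binomial formula and elliptic regularity give

$$\|[\mathcal A^p,V]\phi\|_{L^2}\le C\sum_{i\le p}h^{-2(p-i)}\|(1-\Delta)^i\phi\|_{L^2}\le C\|\mathcal A^p\phi\|_{L^2}.$$

Together with $2\langle V\phi,\phi\rangle=-\int\phi^2\operatorname{div}V$, this yields

$$\Big|\frac d{dt}\|\mathcal A^p(\phi\circ\Psi_t)\|_{L^2}^2\Big|\le C\|\mathcal A^p(\phi\circ\Psi_t)\|_{L^2}^2.$$

By Gronwall's inequality, composition with $\Psi^{\pm1}$ has operator norm at most $e^{C\theta}$ for the norm $\|\mathcal A^p\cdot\|_{L^2}$. Complex interpolation between $p=0$ and some $p\ge s/2$ loses no constant for these weighted $\ell^2$ norms. So the same bound holds for $\|\cdot\|_h$.

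For a finite combination $\mu$ of point evaluations, $\operatorname{Var}\mu(w)=\sup_{\|\phi\|_h\le1}\mu(\phi)^2$. With $a=e^{-C\theta}$, it follows that, as positive semidefinite kernels,

$$a^2\operatorname{Cov}(w)\preceq\operatorname{Cov}(w\circ\Psi)\preceq a^{-2}\operatorname{Cov}(w).$$

Thus $w\circ\Psi$ has the law of $aw+g$, where $g$ is a centered Gaussian field independent of $w$ with $\operatorname{Cov}(g)\preceq C\theta\operatorname{Cov}(w)$. This domination gives $g$ a continuous version, with profile $C\sqrt\theta\,2^{-j\nu}(1\wedge2^jh)^s$. We obtain

$$F\circ\Psi\overset{d}{=}aF+E,\qquad E=g+u\circ\Psi-au,\tag{C.4}$$

where $E$ is independent of $F$.

**Step 2: the error has a majorant of small norm.** Decompose $E=\sum_jE^j$, where

$$E^j=g_j+(u_j\circ\Psi-u_j)+(1-a)u_j.$$

Integrating along the flow gives $\|u_j\circ\Psi-u_j\|_{C^k}\le C\theta\|u_j\|_{C^{k+1}}$. Also $\sqrt\theta\le\theta/h=\ell^{-4}$ and $\nu/2\le s\wedge1$. By (C.2) and Lemma A.1, with probability at least $1/2$ over $g$,

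$$\|E^j\|_{C^k}\le C\ell^{-4}\sqrt{j+\ell}\;2^{j(k-\nu)}(1\wedge2^jh)^{\nu/2}\qquad(j\ge0,\ k\le2).\tag{C.5}$$

Fix such a $g$, and put $\eta=\ell^{-7/2}$. The blocks with $2^{-j}<r$ contribute at most $C\eta r^\nu$ in the supremum norm. There are at most $C\ell$ other blocks. For each of them, set

$$t_j=2^{-j}\wedge h,\qquad b^j=(\nabla E^j(z)\cdot v)\,\chi(|v|/t_j).$$

Lemma A.2(a) and (C.5) give $\|b^j\|_h\le C|\nabla E^j(z)|\,t_j^{1-\nu}\le C\eta$. When $2^jh<1$, this uses $(2^jh)^{1-\nu/2}\le1$. For $|v|\le h$ we also have

$$|E^j-E^j(z)-b^j|\le C\eta|v|^\nu.$$

Indeed, the left side is at most $C\eta2^{j(2-\nu)}|v|^2$ if $|v|\le2^{-j}$, by Taylor's formula, and at most $C\eta2^{-j\nu}$ otherwise.

Take a smooth $\zeta\ge0$ that equals one on $[1,2]$ and is supported in $[1/2,3]$. Put

$$b'=\sum_{i\ge0:\ 2^ir\le h}(2^{i+1}r)^\nu\,\zeta\big(|v|/(2^ir)\big).$$

Then $b'(z)=0$ and $\|b'\|_h\le C\ell$. Moreover, $|v|^\nu\le b'+r^\nu$ for $|v|\le h$. For a suitable $C$ and large $\ell$, the function $b=\sum_jb^j+C\eta\ell\,b'$ therefore satisfies

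$$b(z)=0,\qquad\|b/a\|_h\le C\ell^{-3/2}\le(m\ell)^{-1/2},\qquad E-E(z)\le b+r^\nu\ \text{ on }\{|v|\le h\}.$$

**Step 3: shift and average.** If $z$ is $r^\nu$-optimal for $F+b/a$, then $aF-aF(z)+b\le r^\nu$. Hence $z$ is $2r^\nu$-optimal for $aF+E$ over $\{|v|\le h\}$. The function $b$ does not depend on $w$, so Lemma A.2(b) gives

$$P_z\le e^2\,\mathbb P\big(z\text{ is }2r^\nu\text{-optimal for }aF+E\text{ over }\{|v|\le h\}\ \big|\ g\big)+r^m.$$

Integrating over the event (C.5) and using (C.4) proves (C.3).

Put $r'=r\ell^{1/\nu}$. If $r'>h$, the lemma is trivial. Otherwise apply Lemma A.3 with radius $r'$. Its tolerance is at least $cr^\nu\sqrt\ell\ge2r^\nu$, so

$$\mathbb E\operatorname{vol}\{x\in D:F(x)\ge\max_DF-2r^\nu\}\le C(r')^m.$$

Averaging (C.3) over $z'$ gives $P_z\le C(r'/\theta)^m+Cr^m$, which is the claim. ∎

*Proof of Proposition C.1 for rough priors.* Set

$$h=(\sqrt L\log L)^{-1/\nu},\qquad r=hk^{-1/m}(\log L)^{-5-1/\nu}.$$

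Then $\ell=\log(1/r)\asymp\log L$, and $r\le h\le\ell^{-4}$ for large $L$. Realize $f$ as an independent sum $u+w_h$, where the coefficient of $\psi_i$ in $u$ has variance

$$0\le(\kappa^2+\lambda_i)^{-s}-(h^{-2}+\lambda_i)^{-s}\le(\kappa^2+\lambda_i)^{-s}\Big(1\wedge\frac{sh^{-2}}{\kappa^2+\lambda_i}\Big).$$

By Lemma A.1, (C.2) holds with probability at least $1-e^{-\ell}$. The field $w_h$ has profile $C2^{-j\nu}(1\wedge2^jh)^s$, and $s>\nu$. So the same lemma gives $\mathbb E\|w_h\|_\infty\le Ch^\nu\sqrt{\log L}$.

Consider an auxiliary experiment in which queries are answered using $u$ in place of $f$. Given $u$, $w_h$, the cloud and the randomization, the Kullback–Leibler divergence between the two transcripts is at most $L\|w_h\|_\infty^2/(2\sigma^2)$. By Pinsker's inequality, the joint laws of the fields and the transcript differ in total variation by at most

$$\sqrt L\,\mathbb E\|w_h\|_\infty/(2\sigma)\le C(\log L)^{-1/2}.$$

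In the auxiliary experiment, $w_h$ is independent of $u$ and the named points jointly. By Lemma C.2 and a union bound, the probability in the original experiment that some named point has $G\le r^\nu$ is at most

$$C(\log L)^{-1/2}+e^{-\ell}+Ck\,\ell^{m(4+1/\nu)}(r/h)^m\le C(\log L)^{-1/2}.$$

Finally, $r^\nu=(R_Lk^{-1/m})^\nu(\log L)^{-2-5\nu}$, and $2+5\nu\le12$. ∎

*Proof of Theorem 2.3.* Each of the three estimates below is applied with failure probability $\delta/3$.

First, apply Proposition C.1 with $k=L$, naming the queries themselves. This gives $r^{\rm cont}_{N,L}\ge c\epsilon_L$, with an extra factor $(\log L)^{-12}$ for rough priors.

Second, $r^{\rm cont}_{N,L}\ge G(z_N^*)$. For smooth priors, (A.2) and Lemma A.4(c) give $G(z_N^*)\ge cN^{-2/m}$. For rough priors, take $r$ and $\varepsilon$ as in Lemma A.3. Then

$$\mathbb P(G(z_N^*)\le\varepsilon)\le CN\,\mathbb E\operatorname{vol}\{G\le\varepsilon\}\le CNr^m.$$

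Choosing $r=cN^{-1/m}$ gives $G(z_N^*)\ge cN^{-\nu/m}/\sqrt{\log N}$. This proves the bound on $r^{\rm cont}_{N,L}$.

Third, (A.2) and Lemma A.4(b) give $G(z_N^*)\le CN^{-\alpha/m}$, with an extra factor $\log^{3/2}N$ for rough priors. The sequence $\sqrt L\,\epsilon_L$ is eventually decreasing. So by (2.1), $\epsilon_L\gtrsim(L_N/L)^{1/2}N^{-\alpha/m}$ for $L\le L_N$.

Suppose now that $L\le cL_N/\Lambda(N)$, with $c$ small and $a_0\ge30$. Then $G(z_N^*)$ is at most half of the first lower bound. Since $r_{N,L}=r^{\rm cont}_{N,L}-G(z_N^*)$, the proof is complete. ∎

## Appendix D. Proof of Corollary 3.1

Epoch $i$ uses at most $Ci^{14}2^i$ queries. So after $L$ queries, all epochs with $2^i\le cL/\log^{14}L$ are complete. For all large $i$, one run in epoch $i$ uses the parameters of Subsection 2.4 for $n=2^i$.

Apply Proposition B.2 to these runs, with $T=\log^2n$, for $i_0\le i\le\log_2n_N$. The event $\Omega$ is common to all of them. The other failure probabilities sum to at most

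$$\sum_{i\ge i_0}\big(2^{-i}+2(i\log2)^{-2}\big)\le\delta/2$$

when $i_0$ is large. Thus, with probability at least $1-\delta$, the bounds (B.7) hold for all these runs, with $\Gamma$ at most a constant times a power of $\log n$.

Given a large $L$, use the largest $n=2^i$ not exceeding $(cL/\log^{14}L)\wedge n_N$. The argument following (B.7) gives the three bounds, with a larger power of the logarithm. Bounded $L$ is covered by $G\le C$ on $\Omega$. ∎
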